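\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inst}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{Optimal Randomized Mechanisms for Facility Location with Envy Ratio on a Relative Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the best approximation ratio of randomized strategyproof mechanisms for the envy ratio in the relative interval setting of Ding, Liu, Chen, Fang and Nong. In this setting, $n\ge2$ agents report points on the real line, and one facility is placed in their span extended on each side by $\beta>0$ times its length. The best ratio is $1+1/(2\beta)$ if $\beta\le1$, and $1+2/(1+\beta)^2$ if $\beta\ge1$. Our contribution is the lower bound, which matches the known upper bounds for every $\beta$ and $n$ and needs no anonymity, continuity or invariance assumption.

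In the same setting, the best ratio is $1+1/(2\beta)$ for group strategyproof mechanisms and $1+1/\beta$ for universally strategyproof mechanisms. We also obtain the three exact ratios when the utility is a continuous, nonincreasing, log-concave function of the relative distance.
\end{abstract}

\end{frontmatter}

\section{Introduction}

\textit{Approximate mechanism design without money} asks how well a planner can optimize an objective when the input is held by selfish agents who cannot be paid. Its standard example, due to \citet{PT}, is the facility location game on a line. The agents report their positions, a mechanism selects a site, and each agent bears her distance to that site. The mechanism is strategyproof if no false report lowers the expected distance of the agent who makes it.

\citet{Ding} brought a fairness objective from fair division \citep{Lipton} into this game. It is the \textit{envy ratio}, the utility of the best-off agent divided by that of the worst-off agent. They considered a fixed interval and a relative interval. In the latter setting, the facility may lie outside the span of the reports by at most $\beta$ times the length of that span.

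For the relative interval, they proved that the best deterministic ratio is $1+1/\beta$. For randomized mechanisms they proved the upper bound $1+1/(2\beta)$, and the better upper bound $1+2/(1+\beta)^2$ when $\beta\ge1$. Their lower bound is
\[
1+\frac{2\beta-1}{8\beta^2(1+\beta)}\qquad(\beta>1/2),
\]
and they gave none for $\beta\le1/2$. They posed the gap as an open problem. In this paper we close it for all values of $\beta$.

\subsection{Our Results}

All our results concern one facility on a relative interval, and they hold for every $n\ge2$ and every $\beta>0$. Table~\ref{tab} lists the exact ratios. The lower bounds are new, while the matching upper bounds are those of \citet{Ding}.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Randomized mechanisms & $0<\beta\le1$ & $\beta\ge1$ & Theorem\\
\hline
Strategyproof & $1+1/(2\beta)$ & $1+2/(1+\beta)^2$ & \ref{thm:sp}\\
Group strategyproof & $1+1/(2\beta)$ & $1+1/(2\beta)$ & \ref{thm:gsp}\\
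Universally strategyproof & $1+1/\beta$ & $1+1/\beta$ & \ref{thm:univ}\\
\hline
\end{tabular}
\caption{The best approximation ratios on a relative interval.}\label{tab}
\end{table}

In Section~\ref{sec:sp}, we prove the first row. At $\beta=1$, for example, the lower bound rises from $17/16$ to $3/2$. For every $\beta>1/2$, its excess over $1$ grows by a factor of more than $7$. The proof adds up the incentive constraints of a large finite family of instances, spread over many positions and scales. We also show that an optimal mechanism which is shift and scale invariant is uniquely determined on 2-location instances.

In Sections~\ref{sec:gsp} and~\ref{sec:univ}, we prove the other two rows. Thus resistance to coalitions worsens the ratio exactly when $\beta>1$, and lotteries over deterministic strategyproof mechanisms never improve on the deterministic ratio.

In Section~\ref{sec:general}, we extend all three results from the linear utility to continuous, nonincreasing, log-concave utilities of the relative distance.

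\subsection{Related Work}

Deterministic strategyproof rules on a line were characterized by \citet{Moulin} and \citet{BJ}. \citet{PT} introduced the randomized LRM mechanism and showed that it is optimal for the maximum cost. \citet{Cai} generalized it to the $\alpha$-LRM mechanisms. For the additive maximum envy on a relative interval, they showed that this class comes arbitrarily close to the best possible guarantee.

The closest work to ours is \citet{Ding}. Their objective was later studied for several facilities by \citet{Liu}. \citet{Aziz} studied it with predictions, and improved the randomized bounds on the fixed interval to $1.12579$ and $1+2/\sqrt5$. We know of no earlier improvement of the randomized bounds on the relative interval.

Our starting point is an idea of \citet{FSY}, who studied the $L_p$ norm of the costs. They considered symmetric, shift and scale invariant mechanisms that place the facility between two agents. By letting one agent exaggerate slightly, they expressed strategyproofness as a single inequality on the output distribution (Lemma~5 in the arXiv version). Invariance is also assumed in a recent lower bound of \citet[Theorem~4.11]{Gomes}. Our Lemma~\ref{lem:avg} shows that the inequality of Feigenbaum et al.\ holds on average, up to a vanishing error, for every strategyproof mechanism in our setting. Averaging over an almost invariant finite set is a classical device from the theory of amenable groups \citep{Folner}, but we need no result from that theory.

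\section{Preliminaries}\label{sec:pre}

We use the model of \citet{Ding}. The set of agents is $N=\{1,\dots,n\}$ with $n\ge2$, and an instance is a vector $\x\in\mathbb{R}^n$ of locations. Its smallest and largest entries are $lm(\x)$ and $rm(\x)$. Their average is $mid(\x)$, and $L(\x)=rm(\x)-lm(\x)$. Given $\beta>0$, the relative interval is
\[
I(\x)=[\,lm(\x)-\beta L(\x),\ rm(\x)+\beta L(\x)\,].
\]

\textbf{Mechanisms.} A randomized mechanism $f$ assigns to each $\x$ a probability distribution $f(\x)$ on $I(\x)$. It is deterministic if each $f(\x)$ is a single point. The cost of an agent located at $t$ is $cost(f(\x),t)=\E_{Y\sim f(\x)}|Y-t|$. If all agents report one point, then $I(\x)$ consists of that point, so the facility is placed there.

\textbf{Strategyproofness.} A mechanism is \textit{strategyproof} if
\[
cost(f(x_i',\x_{-i}),x_i)\ge cost(f(\x),x_i)\quad\text{for all }\x,\ i,\ x_i'.
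\]
It is \textit{group strategyproof} if no nonempty coalition has a joint misreport that strictly lowers the cost of each member. It is \textit{universally strategyproof} if it draws a deterministic strategyproof mechanism, independently of the reports, and runs it.

\textbf{Envy Ratio.} For $y\in I(\x)$, agent $i$ has utility $u(y,x_i)=(1+\beta)L(\x)-|y-x_i|$, and
\[
ER(y,\x)=\frac{\max_i u(y,x_i)}{\min_i u(y,x_i)}.
\]
If $L(\x)>0$, the numerator is positive, and a zero denominator gives the value $+\infty$. If $L(\x)=0$, we set $ER=1$. We write $ER(f,\x)=\E_{Y\sim f(\x)}ER(Y,\x)$.

\textbf{Approximation Ratio.} The point $mid(\x)$ minimizes $ER(\cdot,\x)$ \citep[Lemma~2]{Ding}; a proof is also contained in Section~\ref{sec:general}. The approximation ratio of $f$ is therefore
\[
\sup_{\x}\frac{ER(f,\x)}{ER(mid(\x),\x)}.
\]

\textbf{Notations.} Fix any partition of $N$ into nonempty sets $N_1$ and $N_2$. For $a<b$, let $\inst ab$ be the 2-location instance with $N_1$ at $a$ and $N_2$ at $b$. Its optimal envy ratio is $1$. The \textit{normalized position} of a facility location $y$ is
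\[
z=\frac{y-a}{b-a}\in[-\beta,1+\beta].
\]
Put $w(z)=\max\{z,1-z\}\in[1/2,1+\beta]$. In units of $b-a$, the farther group is at distance $w(z)$ from $y$, and the nearer group is at distance $|1-w(z)|$. Hence $ER(y,\inst ab)=\varphi(w(z))$, where
\begin{equation}\label{eq:phi}
\varphi(w)=\frac{1+\beta-|1-w|}{1+\beta-w}=1+\frac{\min\{2w-1,\,1\}}{1+\beta-w}.
\end{equation}

The first part of the next lemma is the partial group strategyproofness of \citet{Lu}.

\begin{lemma}\label{lem:basic}
Let $f$ be strategyproof.
\begin{enumerate}
\item[(i)] Agents who share a location cannot lower their cost by a joint misreport.
\item[(ii)] In the instance $\inst ab$, every agent has cost at most $b-a$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), change the reports one at a time. By strategyproofness, no step decreases the expected distance from the facility to the shared true location. For (ii), either group can report the location of the other group and obtain cost $b-a$. Now apply (i).
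\end{proof}

\section{Envy Ratio on a Relative Interval}\label{sec:main}

For $1\le\omega\le1+\beta$, let
\[
\Lambda(\omega)=\max_{1\le w\le\omega}w(1+\beta-w).
\]
Then $\Lambda(\omega)\ge\Lambda(1)=\beta$. For $\omega=1+\beta$, the unique maximizer is $w^*=\max\{1,(1+\beta)/2\}$. We write $\Lambda^*=\Lambda(1+\beta)$ and
\[
\rho(\beta)=1+\frac1{2\Lambda^*}=
\begin{cases}
1+1/(2\beta), & 0<\beta\le1,\\
1+2/(1+\beta)^2, & \beta\ge1.
\end{cases}
\]

\subsection{Strategyproof Mechanisms}\label{sec:sp}

We begin with the lower bound. A mechanism can be optimal on any one instance $\inst ab$: take the median of $lm(\x)$, $rm(\x)$ and the constant $(a+b)/2$. We therefore evaluate mechanisms on a family of instances that is almost unchanged when either group moves slightly outward.

\begin{definition}
For an integer $m\ge3$, put $K=m^2$ and
\[
\ell_k=m^{K-k}(m+1)^k\quad(0\le k\le K),\qquad M=\ell_K.
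\]
The family $\mathcal X_m$ consists of the $MK$ instances $\inst a{a+\ell_k}$ with $a\in\{1,\dots,M\}$ and $k\in\{1,\dots,K\}$.
\end{definition}

Given a mechanism $f$, draw an instance uniformly from $\mathcal X_m$ and run $f$ on it. Let $Z_m$ be the normalized position of the facility, and let $W_m=w(Z_m)$. Put $\theta_m=m/(m+1)$. For $1/2<t\le1$, define
\[
\sigma_t(z)=\begin{cases}z,& z\ge t,\\ -z,& z<t.\end{cases}
\]
At most one of $z$ and $1-z$ is at least $t$, so
\begin{equation}\label{eq:sum}
\sigma_t(z)+\sigma_t(1-z)=2w(z)\,\one[w(z)\ge t]-1.
\end{equation}

\begin{lemma}\label{lem:avg}
Every strategyproof mechanism satisfies
\begin{equation}\label{eq:onesided}
\E\,\sigma_{\theta_m}(Z_m)\ge-\frac1m,\qquad \E\,\sigma_{\theta_m}(1-Z_m)\ge-\frac2m,
\end{equation}
and consequently
\begin{equation}\label{eq:key}
\E\big[W_m\one[W_m\ge\theta_m]\big]\ge\frac12\Big(1-\frac3m\Big).
\end{equation}
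\end{lemma}

\begin{proof}
Write $\sigma=\sigma_{\theta_m}$ and $r=1+1/m$. Then $r=1/\theta_m$ and $\ell_k=r\ell_{k-1}$. For every real $z$,
\begin{equation}\label{eq:point}
|1-rz|\le|1-z|+\sigma(z)/m.
\end{equation}
Indeed, if $z<\theta_m$, then $1-rz$ and $1-z$ are positive and equality holds. If $z\ge\theta_m$, then \eqref{eq:point} is the triangle inequality.

For any integer $a$ and $0\le k\le K$, let $Z_{a,k}$ be the normalized position of the facility on $\inst a{a+\ell_k}$. The costs of the two groups, divided by $\ell_k$, are
\[
c_1(a,k)=\E|Z_{a,k}|,\qquad c_2(a,k)=\E|1-Z_{a,k}|.
\]
Both lie in $[0,1]$ by Lemma~\ref{lem:basic}(ii). For $k\ge1$, we consider two misreports that lead to $\inst a{a+\ell_k}$.

\textbf{Step 1: the right group moves outward.} In the instance $\inst a{a+\ell_{k-1}}$, let $N_2$ report $a+\ell_k$. The facility is then at $a+\ell_kZ_{a,k}$, whose distance from the true location of $N_2$ is $\ell_{k-1}|1-rZ_{a,k}|$. Lemma~\ref{lem:basic}(i) and \eqref{eq:point} give
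\[
c_2(a,k-1)\le\E|1-rZ_{a,k}|\le c_2(a,k)+\frac1m\E\,\sigma(Z_{a,k}).
\]
Summing over $k$, we get
\[
\sum_{k=1}^K\E\,\sigma(Z_{a,k})\ge m\big(c_2(a,0)-c_2(a,K)\big)\ge-m.
\]
Dividing by $K=m^2$ and averaging over $a$ proves the first inequality in \eqref{eq:onesided}.

\textbf{Step 2: the left group moves outward.} Let $d_k=\ell_k-\ell_{k-1}$, an integer between $1$ and $M$. The instance $\inst{a+d_k}{a+\ell_k}$ has length $\ell_{k-1}$. In it, let $N_1$ report $a$. The distance from the facility to the true location of $N_1$ becomes
\[
|\ell_kZ_{a,k}-d_k|=\ell_{k-1}\,|1-r(1-Z_{a,k})|.
\]
Lemma~\ref{lem:basic}(i) and \eqref{eq:point}, applied at $1-Z_{a,k}$, give
\begin{equation}\label{eq:left}
c_1(a+d_k,k-1)\le c_1(a,k)+\frac1m\E\,\sigma(1-Z_{a,k}).
\end{equation}
Let $S_k=\sum_{a=1}^Mc_1(a,k)\in[0,M]$. Shifting the range of summation by $d_k$ removes $d_k$ terms of size at most $1$ and adds nonnegative terms. Hence
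\[
\sum_{a=1}^Mc_1(a+d_k,k-1)\ge S_{k-1}-d_k.
\]
Summing \eqref{eq:left} over $a$ and $k$ now yields
\begin{align*}
\frac1m\sum_{k=1}^K\sum_{a=1}^M\E\,\sigma(1-Z_{a,k})
&\ge\sum_{k=1}^K(S_{k-1}-S_k-d_k)\\
&=S_0-S_K-(\ell_K-\ell_0)\ \ge\ -2M.
\end{align*}
Multiplying by $m/(MK)$ proves the second inequality in \eqref{eq:onesided}.

Finally, \eqref{eq:key} follows by adding the two inequalities and using \eqref{eq:sum}.
\end{proof}

Thus the facility must often lie very near one of the groups or beyond it. The next lemma turns this into a bound on the envy ratio. Its hypothesis on $W_m$ always holds for $\omega=1+\beta$; we will use $\omega=1$ in Section~\ref{sec:gsp}.

\begin{lemma}\label{lem:lower}
Let $f$ be strategyproof and let $1\le\omega\le1+\beta$. Suppose that $W_m\le\omega$ almost surely for every $m\ge3$. Then
\begin{equation}\label{eq:finite}
\frac1{|\mathcal X_m|}\sum_{\x\in\mathcal X_m}ER(f,\x)\ \ge\ 1+\frac{(1-1/m)(1-3/m)}{2\,(\Lambda(\omega)+1/m)}.
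\end{equation}
In particular, the approximation ratio of $f$ is at least $1+1/(2\Lambda(\omega))$.
\end{lemma}

\begin{proof}
Let $\kappa_m=(1-1/m)/(\Lambda(\omega)+1/m)$. We claim that
\begin{equation}\label{eq:minorant}
\varphi(w)-1\ge\kappa_m\,w\,\one[w\ge\theta_m]\qquad(1/2\le w\le\omega).
\end{equation}

\textbf{Case 1.} If $w<\theta_m$, the claim says only that $\varphi(w)\ge1$.

\textbf{Case 2.} If $\theta_m\le w<1$, then $1/w\le1+1/m$ and $1-w<1/m$. By \eqref{eq:phi} and $\beta\le\Lambda(\omega)$,
\[
\frac{\varphi(w)-1}{w}=\frac{2-1/w}{1+\beta-w}\ge\frac{1-1/m}{\beta+1/m}\ge\kappa_m.
\]

\textbf{Case 3.} If $1\le w\le\omega$, then
\[
\frac{\varphi(w)-1}{w}=\frac1{w(1+\beta-w)}\ge\frac1{\Lambda(\omega)}\ge\kappa_m.
\]

The left side of \eqref{eq:finite} equals $\E\,\varphi(W_m)$, so \eqref{eq:finite} follows from \eqref{eq:minorant} and \eqref{eq:key}. Every instance in $\mathcal X_m$ has optimal envy ratio $1$. Hence the approximation ratio is at least the right side of \eqref{eq:finite} for every $m$, and we let $m\to\infty$.
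\end{proof}

We turn to the matching mechanisms.

\begin{definition}[\citealp{Cai}]
Let $1\le w\le1+\beta$ and $\alpha=1/(4w)$. \textit{Mechanism $\alpha$-LRM} selects each of the two points $mid(\x)\pm(w-1/2)L(\x)$ with probability $\alpha$, and selects $mid(\x)$ otherwise.
\end{definition}

The following facts are due to \citet{Cai}, \citet{PT} and \citet{Ding}, respectively. We include a short proof for completeness.

\begin{lemma}\label{lem:upper}
Let $1\le w\le1+\beta$ and $\alpha=1/(4w)$.
\begin{enumerate}
\item[(i)] Mechanism $\alpha$-LRM is strategyproof.
\item[(ii)] Mechanism $1/4$-LRM is group strategyproof.
\item[(iii)] The approximation ratio of Mechanism $\alpha$-LRM is $1+(\varphi(w)-1)/(2w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Denote the mechanism by $f$. For $t\in\mathbb R$, put $s=|t-mid(\x)|$ and $D=(w-1/2)L(\x)$. We have $2\alpha D=(1-2\alpha)L(\x)/2$ and $s+L(\x)/2=\max_j|t-x_j|$. Therefore
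\begin{equation}\label{eq:far}
cost(f(\x),t)=2\alpha\max\{s,D\}+(1-2\alpha)s\ge(1-2\alpha)\max_j|t-x_j|.
\end{equation}
Equality holds if $t\in[lm(\x),rm(\x)]$, because then $s\le D$. So agent $i$ pays exactly $(1-2\alpha)\max_{j\ne i}|x_i-x_j|$ when she is truthful, and at least this much after any misreport.

(ii) Suppose that every member of a coalition $S$ gains when the reports change from $\x$ to $\x'$. If $[lm(\x'),rm(\x')]$ contains $[lm(\x),rm(\x)]$, then nobody gains, by \eqref{eq:far} and its equality case. By symmetry we may thus assume $lm(\x')>lm(\x)$. Then $S$ contains an agent located at $lm(\x)$. Her cost changes from $mid(\x)-lm(\x)$ to $mid(\x')-lm(\x)$, so $mid(\x')<mid(\x)$. This forces $rm(\x')<rm(\x)$, and so $S$ also contains an agent located at $rm(\x)$. Her cost rises from $rm(\x)-mid(\x)$ to $rm(\x)-mid(\x')$, a contradiction.

(iii) Let $L(\x)>0$. At either outer point, the farthest agent is at distance $wL(\x)$ and the nearest is at distance $(w-1)L(\x)$. The envy ratio there is $\varphi(w)$. Hence
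\[
\frac{ER(f,\x)}{ER(mid(\x),\x)}=1-2\alpha+\frac{2\alpha\,\varphi(w)}{ER(mid(\x),\x)}\le1+\frac{\varphi(w)-1}{2w},
\]
with equality on 2-location instances.
\end{proof}

\begin{theorem}\label{thm:sp}
For every $\beta>0$ and $n\ge2$, every randomized strategyproof mechanism on the relative interval has approximation ratio at least $\rho(\beta)$. Mechanism $1/(4w^*)$-LRM attains this ratio.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:lower} with $\omega=1+\beta$. For the upper bound, apply Lemma~\ref{lem:upper} with $w=w^*$, noting that $(\varphi(w^*)-1)/w^*=1/\Lambda^*$.
\end{proof}

The proof also identifies the lottery that an optimal mechanism has to use on average. Call $f$ \textit{shift and scale invariant} if it commutes with all maps $t\mapsto ct+d$ with $c>0$.

\begin{theorem}\label{thm:unique}
Let $f$ be strategyproof with approximation ratio $\rho(\beta)$, and let $\alpha^*=1/(4w^*)$. As $m\to\infty$, the law of $Z_m$ converges weakly to the law with masses $\alpha^*$, $1-2\alpha^*$, $\alpha^*$ at $1-w^*$, $1/2$, $w^*$, respectively. If $f$ is also shift and scale invariant, it agrees with Mechanism $\alpha^*$-LRM on every 2-location instance.
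\end{theorem}

\begin{proof}
The laws are supported on the compact interval $[-\beta,1+\beta]$, so it suffices to identify an arbitrary subsequential weak limit $\mu$.

Fix $t\in(1/2,1)$. On this interval $\sigma_t$ is bounded and upper semicontinuous, and $\sigma_t\ge\sigma_{\theta_m}$ for large $m$. By \eqref{eq:onesided} and the portmanteau theorem, $\sigma_t(z)$ and $\sigma_t(1-z)$ have nonnegative $\mu$-integrals. Letting $t\uparrow1$, bounded convergence gives
\begin{equation}\label{eq:limit}
\int\sigma_1(z)\,d\mu\ge0,\qquad\int\sigma_1(1-z)\,d\mu\ge0.
\end{equation}
The function $\varphi(w(z))$ is nonnegative and lower semicontinuous, and $\E\,\varphi(W_m)\le\rho(\beta)$. Hence $\int\varphi(w(z))\,d\mu\le\rho(\beta)$.

Let $R(w)=\varphi(w)-1-w\,\one[w\ge1]/\Lambda^*$. By \eqref{eq:phi}, $R$ is nonnegative on $[1/2,1+\beta]$ and vanishes only at $1/2$ and $w^*$. By \eqref{eq:sum},
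\[
\varphi(w(z))-\rho(\beta)=R(w(z))+\frac{\sigma_1(z)+\sigma_1(1-z)}{2\Lambda^*}.
\]
Integrating shows that $R(w(z))=0$ almost surely under $\mu$, and that equality holds in both parts of \eqref{eq:limit}. So $\mu$ is supported on $\{1-w^*,1/2,w^*\}$. If $p$ and $q$ are its masses at $w^*$ and $1-w^*$, the two equalities read
\[
p(w^*+\tfrac12)+q(w^*-\tfrac12)=\tfrac12,\qquad q(w^*+\tfrac12)+p(w^*-\tfrac12)=\tfrac12.
\]
Their only solution is $p=q=\alpha^*$.

If $f$ is invariant, the normalized position has the same law on all instances $\inst ab$. This is the law of every $Z_m$, so it equals $\mu$. The partition $N_1,N_2$ was arbitrary, which proves the last statement.
\end{proof}

\subsection{Group Strategyproof Mechanisms}\label{sec:gsp}

For $\beta>1$, the optimal mechanism above sometimes places the facility outside the span of the reports. An efficiency argument shows that a group strategyproof mechanism cannot do this on a 2-location instance.

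\begin{lemma}\label{lem:hull}
If $f$ is group strategyproof, then $f(\inst ab)$ is supported on $[a,b]$.
\end{lemma}

\begin{proof}
Let $Y\sim f(\inst ab)$, $A=\E|Y-a|$ and $B=\E|Y-b|$. Suppose that $Y\notin[a,b]$ with positive probability. Then $A,B>0$ and $\lambda=(b-a)/(A+B)<1$. If all agents report the point $a+\lambda A=b-\lambda B$, the facility is placed there. The costs of the two groups fall to $\lambda A$ and $\lambda B$, contradicting group strategyproofness.
\end{proof}

\begin{theorem}\label{thm:gsp}
For every $\beta>0$ and $n\ge2$, every randomized group strategyproof mechanism on the relative interval has approximation ratio at least $1+1/(2\beta)$. Mechanism $1/4$-LRM attains this ratio.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:hull}, we may apply Lemma~\ref{lem:lower} with $\omega=1$, and $\Lambda(1)=\beta$. The upper bound is Lemma~\ref{lem:upper} with $w=1$.
\end{proof}

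\subsection{Universally Strategyproof Mechanisms}\label{sec:univ}

Let $g$ be a deterministic strategyproof mechanism. By Lemma~\ref{lem:basic}(ii), $g(\inst ab)\in[a,b]$. Call $y$ an \textit{interior value} of $g$ if $g(\inst ab)=y$ for some $a<y<b$. The next lemma reflects the median structure found by \citet{Moulin} and \citet{BJ}. We prove it directly.

\begin{lemma}\label{lem:interior}
A deterministic strategyproof mechanism has at most one interior value.
\end{lemma}

\begin{proof}
Let $g(\inst ab)=y$ with $a<y<b$. In $\inst yb$, the group $N_1$ can obtain cost $0$ by reporting $a$. Hence $g(\inst yb)=y$.

Suppose that $g(\inst y{y+d})=y$ for some $d>0$, and let $y<t<y+2d$. We know that $g(\inst yt)\in[y,t]$. Every point of $(y,t]$ is at distance less than $d$ from $y+d$. So $g(\inst yt)=y$, since otherwise $N_2$ would gain in $\inst y{y+d}$ by reporting $t$. Starting from $d=b-y$ and repeatedly replacing $d$ by $3d/2$, we obtain $g(\inst yt)=y$ for all $t>y$. By symmetry, $g(\inst ty)=y$ for all $t<y$.

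If $y<y'$ were two interior values, then $g(\inst y{y'})$ would equal both of them.
\end{proof}

\begin{theorem}\label{thm:univ}
For every $\beta>0$ and $n\ge2$, every universally strategyproof mechanism on the relative interval has approximation ratio at least $1+1/\beta$. The mechanism $lm(\x)$ attains this ratio.
\end{theorem}

\begin{proof}
Consider the instances $\inst j{j+1}$ for $j=1,\dots,J$. Their open spans are disjoint. By Lemma~\ref{lem:interior}, a deterministic strategyproof mechanism selects an agent's location on at least $J-1$ of them. Its average envy ratio on these instances is therefore at least $(1-1/J)\varphi(1)$. The same bound holds for any lottery over such mechanisms. Letting $J\to\infty$ gives the lower bound $\varphi(1)=1+1/\beta$.

The mechanism $lm(\x)$ is strategyproof, because an agent who is not leftmost can only move the facility away from herself. Its envy ratio is $\varphi(1)$ whenever $L(\x)>0$, and the optimum is at least $1$.
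\end{proof}

\subsection{Discussion}

The lower bound of \citet{Ding} uses one large misreport to bound the expected distance between the facility and the midpoint. Since $\varphi$ is strictly convex on $[1/2,1]$, such a constraint can be met cheaply by points lying strictly between the midpoint and an agent. These points stop contributing to \eqref{eq:key} as $m$ grows, which is why small misreports give the exact answer.

At $\beta=1$, the discussion in Section~4.3 of \citet{Ding} quotes an upper bound of $5/4$. Both of their upper bound formulas evaluate to $3/2$ there, so their theorems are consistent with Theorem~\ref{thm:sp}.

\section{Envy Ratio with Log-concave Utilities}\label{sec:general}

Lemmas~\ref{lem:avg}, \ref{lem:hull} and~\ref{lem:interior} do not involve the objective, so they apply to other utilities. Let $h:[0,1+\beta]\to[0,\infty)$ be continuous, nonincreasing, positive on $[0,1+\beta)$, and log-concave. For $L(\x)>0$, define the envy ratio using
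\[
u(y,x_i)=h\big(|y-x_i|/L(\x)\big).
\]
Incentives are still measured by expected distance. The choice $h(t)=1+\beta-t$ gives the objective of Section~\ref{sec:main}. The role of $\varphi$ is now played by
\[
\varphi_h(w)=\frac{h(|1-w|)}{h(w)},
\]
a continuous function from $[1/2,1+\beta]$ to $[1,+\infty]$ that is finite for $w<1+\beta$.

\begin{lemma}\label{lem:mid}
For every such $h$, the point $mid(\x)$ minimizes the envy ratio.
\end{lemma}

\begin{proof}
Rescale so that $L(\x)=1$. Let $\delta\le1/2$ be the distance from $mid(\x)$ to the nearest agent, and let $s=|y-mid(\x)|$. The farthest agent is at distance $1/2+s$ from $y$, and some agent is within distance $\delta+s$. If $h(1/2+s)=0$, then $ER(y,\x)=+\infty$. Otherwise, concavity of $\log h$ gives
\[
ER(y,\x)\ge\frac{h(\delta+s)}{h(1/2+s)}\ge\frac{h(\delta)}{h(1/2)}=ER(mid(\x),\x).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:general}
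Let $\beta>0$, $n\ge2$, and let $h$ be as above. On the relative interval, the best approximation ratios of randomized strategyproof, group strategyproof and universally strategyproof mechanisms are, respectively,
\[
1+\min_{1\le w\le1+\beta}\frac{\varphi_h(w)-1}{2w},\qquad
\frac{1+\varphi_h(1)}2,\qquad \varphi_h(1).
\]
\end{theorem}

\begin{proof}
Take $\omega=1+\beta$ for strategyproof mechanisms and $\omega=1$ for group strategyproof mechanisms. Then $W_m\le\omega$ almost surely, in the second case by Lemma~\ref{lem:hull}. Since $\varphi_h\ge1$, inequality \eqref{eq:key} gives
\[
\E\,\varphi_h(W_m)\ge1+\Big(1-\frac3m\Big)\min_{\theta_m\le w\le\omega}\frac{\varphi_h(w)-1}{2w}.
\]
As $\varphi_h$ is continuous and finite at $1$, the minimum converges to the minimum over $[1,\omega]$ when $m\to\infty$. This proves the first two lower bounds.

By Lemma~\ref{lem:mid}, the proof of Lemma~\ref{lem:upper}(iii) holds with $\varphi_h$ in place of $\varphi$. So Mechanism $1/(4w)$-LRM attains the first bound when $w$ is a minimizer, and the second when $w=1$. The proof of Theorem~\ref{thm:univ}, with $\varphi_h(1)$ in place of $\varphi(1)$, gives the third ratio.
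\end{proof}

For example, $h(t)=e^{-\lambda t}$ with $\lambda>0$ gives the ratios $1+(e^\lambda-1)/(2+2\beta)$, $(1+e^\lambda)/2$ and $e^\lambda$.

\section{Conclusion and Future Work}

We have found the exact randomized approximation ratio for the envy ratio on a relative interval, under three notions of strategyproofness. This settles the open problem of \citet{Ding} for that setting.

We do not address their fixed interval setting. There the envy ratio changes when an instance is rescaled and tends to $1$ on short instances, so averaging over many scales does not give a useful bound. It would also be interesting to find the best ratio on a relative interval when $\beta>1$ and only small coalitions can form. By Theorems~\ref{thm:sp} and~\ref{thm:gsp}, it lies between $1+2/(1+\beta)^2$ and $1+1/(2\beta)$.

\end{document}
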